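# Convergent dynamics of regularized non-overshooting quasi-continuous sliding mode control: the threshold $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruderman and Efimov regularize a non-overshooting sliding mode control by replacing its denominator $|x_1|$ with $\max\{\mu,|x_1|\}$ or with $\mu+|x_1|$. We ask whether the remaining error is determined by the disturbance alone, or whether it can remember the initial state. We answer this for all denominators $(\mu^p+|x_1|^p)^{1/p}$, $1\le p\le\infty$. The closed loop is uniformly convergent for every disturbance bound below the control gain if and only if $p\le2$. In that range, solutions approach each other at the optimal worst-case rate $1/t$, and the output gap between two motions released from rest never exceeds its initial value. For each $p>2$, including the max scheme, some smooth periodic disturbance below the gain has two distinct periodic responses.

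## I. Introduction

An ideal sliding mode erases both the disturbance and the initial state. After regularization, the disturbance leaves a residual error. Input-to-state stability (ISS) bounds this error, but it does not say whether two experiments with the same disturbance end in the same motion. That stronger property is convergence in the sense of Demidovich [4]. It does not follow even from global exponential stability of the unforced system, cf. [5].

The quasi-continuous control of [1] brings a perturbed double integrator to rest in finite time without overshoot. Two regularizations of it were introduced in [2]. The max scheme was shown there to be integral ISS, and strongly so for small disturbances. For the additive scheme, a similar analysis was indicated. A later modification [3] of the control remains discontinuous. The results of [2], [3] concern the distance to the origin, rather than the distance between two forced motions.

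The closest work on convergence is [6]. It treats the same additively regularized damping, but with a linear restoring force and unperturbed error dynamics. Forced oscillators with a linear spring and nonlinear damping can be treated by passivity, see e.g. [7]. For a nonlinear spring with linear damping, sufficient conditions go back to Loud, see [8]. The loops of [2] have a saturating spring and no damping at rest. Their linearization at every equilibrium is an undamped oscillator, so Demidovich's condition [4] fails and exponential contraction is impossible.

This work places both schemes of [2] in one family and finds exactly which members are convergent up to the full control authority. We use the differential Lyapunov framework of Forni and Sepulchre [9], with an explicit non-quadratic function. One of its pieces is the amplitude function of the classical Sonin–Pólya theorem [10, §7.31]. Section II collects definitions and tools. Section III proves the two halves of the classification, Theorems 1 and 2. Section IV compares the two schemes of [2], and Section V concludes.

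### Problem statement

For $\gamma,\mu>0$ and $1\le p\le\infty$, consider

$$
\dot x_1=x_2,\qquad
\dot x_2=-\frac{\gamma x_1+|x_2|x_2}{(\mu^p+|x_1|^p)^{1/p}}+d(t),\tag{1}
$$

where $d:\mathbb R\to\mathbb R$ is measurable and $\|d\|_\infty\le D$. For $p=\infty$ the denominator is $\max\{\mu,|x_1|\}$. The schemes of [2] are $p=\infty$ and $p=1$, while $p=2$ is the usual square-root smoothing. For which $p$ does (1) forget its initial state whenever $D<\gamma$?

### Notation

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the essential supremum norm, and $a_+=\max\{a,0\}$.
- $X\gtrsim Y$ means $X\ge\kappa Y$, where $\kappa>0$ depends only on $p$, $D/\gamma$ and the compact set of scaled states under consideration.
- $\Delta$ denotes the difference of a quantity between two solutions with the same disturbance.

## II. Preliminaries

**Definition 1** (cf. [4]). System (1) is *uniformly convergent* for the bound $D$ if, for every $d$ with $\|d\|_\infty\le D$, it has a solution that is bounded on $\mathbb R$ and uniformly globally asymptotically stable.

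This solution is then the only one bounded on $\mathbb R$. In particular, it is $T$-periodic whenever $d$ is.

**Definition 2.** System (1) is *incrementally non-overshooting* for the bound $D$ if any two solutions with the same $d$, $\|d\|_\infty\le D$, and both with $x_2(t_0)=0$, satisfy

$$
|\Delta x_1(t)|\le|\Delta x_1(t_0)|\qquad\text{for all }t\ge t_0.\tag{2}
$$

We use two standard tools. First, suppose that a locally Lipschitz vector field is differentiable at the points of a solution for almost all times. Then the flow is differentiable at its initial state, and the derivative solves the variational equation. This follows from Gronwall's inequality and dominated convergence. For $p<\infty$ it applies to all solutions of (1): differentiability can fail only where $x_1=0\ne x_2$, and this happens at isolated times.

Second, for a continuous map $P$ of the plane, the Brouwer degree of $\mathrm{id}-P$ on bounded open sets is additive, and is invariant under homotopies without boundary fixed points [11, Ch. 1]. When defined, it equals $1$ on a convex set whose closure is mapped into itself. It equals $\operatorname{sign}\det(I-M)$ on a small disc around a fixed point where $P$ has a derivative $M$ with $I-M$ invertible.

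## III. Main results

Set $y=x_1/\mu$, $v=x_2/\sqrt{\gamma\mu}$ and $\delta=d/\gamma$, and multiply time by $\sqrt{\gamma/\mu}$. Then (1) becomes

$$
\dot y=v,\qquad \dot v=\delta-g(y)-\frac{|v|v}{m(y)},\qquad
m=(1+|y|^p)^{1/p},\quad g=\frac ym.\tag{3}
$$

We write $z=(y,v)$, $\rho=D/\gamma<1$ and $e=1-\rho$. The function $g$ is odd and nondecreasing, with limits $\pm1$. We begin with an energy estimate.

**Lemma 1.** *Let $1\le p\le\infty$ and $\|\delta\|_\infty\le\rho$. Solutions starting in a given compact set remain in a compact set independent of $\delta$ and of the initial time. All periodic solutions lie in a compact set depending only on $p$ and $\rho$.*

*Proof.* The convex function $G(y)=\int_0^y(g-\rho)$ tends to infinity with $|y|$. While $v>0$, the sum $v^2/2+G(y)$ does not increase. By the symmetry $(y,v,\delta)\mapsto-(y,v,\delta)$, this bounds every solution up to the first zero of $v$.

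Consider an arc with $v>0$ that starts from rest at $y_0$. On its part in $y\le0$, the quantity $N=v^2-4(1-y)$ satisfies
$$
\frac{dN}{dy}\le8-\frac{2v^2}{1-y}=-\frac{2N}{1-y},
$$
so it stays negative. Hence $v^2\le4$ at a crossing of $y=0$. If instead $y_0\ge0$, then necessarily $g(y_0)\le\rho$, so $G(y_0)\le0$. In both cases $v^2/2+G(y)\le2$ on $y\ge0$.

Let $\bar y>0$ solve $G(\bar y)=2$. It follows that, after a zero of $v$, we have $v^2\le4(1+|y|)$ and $\max\{|y|,\bar y\}$ does not increase. For a periodic solution this maximum is constant. It cannot exceed $\bar y$, since $y$ would then be constant with $|g(y)|>\rho$. ∎

### A. Variational dynamics

Let $p<\infty$, and put
$$
n=\frac{dm}{dy}=\operatorname{sign}(y)|g|^{p-1},\qquad\text{so that}\qquad
m^{-p}=1-gn,\quad \frac{dg}{dy}=m^{-p-1}.
$$
Let $(\xi,\zeta)$ be a variation of $(y,v)$ with $\delta$ fixed. A prime denotes differentiation in a new time $s$, defined by $d/ds=m^{(p+1)/2}\,d/dt$. Introduce
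$$
\omega=m^{(p-1)/2}v,\quad \eta=m^{(p+1)/2}\zeta,\quad
F=(\delta-g)m^p,\quad f=(1-g)m^p,
$$
$$
c=2-\tfrac{p+1}2n,\qquad \beta=1-\tfrac{p-1}2n,\qquad \theta=2-pn.
$$
Note that $F\le f-e$. By symmetry, it suffices to consider $v\ge0$. Direct differentiation then gives

$$
y'=m\omega,\qquad \omega'=F-\beta\omega^2,\qquad
\xi'=\eta,\qquad \eta'=-(1-n\omega^2)\xi-c\omega\eta.\tag{4}
$$

The slope $r=\eta/\xi$ therefore satisfies

$$
r'=-(1-n\omega^2+c\omega r+r^2).\tag{5}
$$

For $r\le0$ we write $a=-r$ and $Z=\omega(\omega-a)$. From (4) and (5),

$$
Z'=(F-Z)(2\omega-a)-\omega+pn\omega Z.\tag{6}
$$

### B. A differential Lyapunov function

In Sections III-B to III-E we assume $1\le p\le2$. Then $|g|\le|n|\le1$ for $y\neq0$, and $\theta\gtrsim1$.

Divide the half-plane $w>0$, $r\in\mathbb R$ into three regions, and define:

| Region | $\Psi(w,r)$ | $\Lambda(w,r)$ | $q(w,r)$ |
|---|---|---|---|
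| $\mathsf A$: $-2w\le r\le0$ | $1+r^2/2$ | $1+r^2/2$ | $0$ |
| $\mathsf B$: outside $\mathsf A$, with $2w^2\lvert r+w\rvert<\lvert r+2w\rvert$ | $\sqrt{1+\frac{r^2}{1-w^2}}$ | $1-w^2+r^2$ | $\frac{wr}{1-w^2}$ |
| $\mathsf C$: the rest | $\lvert 2w(r+w)-1\rvert$ | $r\left(r+w-\frac1{2w}\right)$ | $\frac{r+2w}{w}$ |

These formulas come from the limiting case $p=2$, $n=1$, $F=1/2$ of (4), with $w=\omega$. In that case $|\xi|\Psi$ is a first integral in $\mathsf B$, where it is Sonin's amplitude, and also in $\mathsf C$.

Outside $\mathsf A$, the numbers $r$, $r+w$ and $r+2w$ have the same sign. The condition defining $\mathsf B$ is therefore equivalent to $w^2|r|<(1-w^2)|r+2w|$, which forces $w<1$. In $\mathsf C$, the number $2w(r+w)-1$ has the sign of $r$. Thus $\Lambda>0$ and $rq\ge0$ everywhere, and in each region

$$
d\ln\Psi=\frac r\Lambda\,(dr+q\,dw).\tag{7}
$$

On $\mathsf B\cup\mathsf C$, the definitions give

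$$
|q|\le2w|r+w|,\qquad w|q|\le|r+2w|,\tag{8}
$$

$$
\Lambda+\tfrac12(1-w^2)q=1-w^2+\tfrac12wr+r^2.\tag{9}
$$

Moreover,

$$
\Lambda-1-|q|\ge(a-w)^2\qquad\text{for }r=-a<-2w.\tag{10}
$$

Indeed, the left side is $a^2-w^2-|q|$ in $\mathsf B$ and $a(a-w)-|q|/2$ in $\mathsf C$, so (8) applies. The table and (8) also give $\Lambda\le1+r^2+w|r|$ everywhere.

For $v>0$, set
$$
(J,\lambda)=\begin{cases}(1,\,m^{-p}),&y\ge0,\\(\sqrt f,\,1),&y\le0,\end{cases}
\qquad w=\frac\omega J,\qquad
H=\begin{cases}1,&r>0,\\ \sqrt{1+\lambda Z_+},&r\le0.\end{cases}
$$
Note that $J\ge1$. Our candidate is

$$
V=\begin{cases}
|\xi|\,\Psi(w,r),&r>0,\\[2pt]
|\xi|\max\bigl\{\Psi(w,r/H),\ 2Z/J^2-1\bigr\},&r\le0.
\end{cases}\tag{11}
$$

Extend $V$ to $\xi=0$ by continuity, and to $v<0$ by reflecting $(y,v)$. For $v=0$, put $V=\sqrt{\xi^2+\eta^2}$.

The function $V$ is continuous, for the following reasons.

- The formulas for $\mathsf A$ and $\mathsf C$ agree at $r=-2w$.
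- The squares of the formulas for $\mathsf B$ and $\mathsf C$ differ by $(r+2w-2w^2(r+w))^2/(1-w^2)$, which vanishes on their common border.
- At $r=0$, both lines of (11) give $|\xi|\max\{1,2w^2-1\}$.
- As $r\to\pm\infty$, both lines give $|\eta|/\sqrt{1-w^2}$ if $2w^2\le1$, and $2w|\eta|$ otherwise.
- For $w\le1/2$, the set $\mathsf A\cup\mathsf C$ lies in $|r|\le3w$. This gives the stated limit at $v=0$.

In $\mathsf B$, (8) gives $|r|/(1-w^2)\le2|r+w|$. Hence every piece has locally bounded derivatives, and $V$ is locally Lipschitz.

By (7), $\Psi$ is nondecreasing in $w$, so $\Psi\ge\sqrt{1+r^2}$. Since $H^2\le1+\omega^2$, we obtain

$$
V^2\ge\xi^2+\frac{\zeta^2}{1+v^2}\quad\text{everywhere},\qquad
\xi^2+\zeta^2\gtrsim V^2\quad\text{on compact sets of states}.\tag{12}
$$

**Proposition 1.** *Let $1\le p\le2$ and $\|\delta\|_\infty\le\rho<1$. For every compact set of states there is $\kappa>0$ such that, along all solutions in that set and all their variations,*

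$$
\frac d{dt}V^2\le-\kappa|v|\zeta^2\qquad\text{almost everywhere}.\tag{13}
$$

The proof occupies the rest of this subsection and the next two.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. We may therefore differentiate whichever formula is active. On $\{v=0\}$ this gives $(V^2)'=(\xi^2+\eta^2)'=0$, as required. For a nonzero variation, the times with $\xi=0$ or $y=0\ne v$ are isolated. So assume $v>0$, $y\ne0$ and $\xi\ne0$. By (12), it suffices to prove

$$
-(\ln V)'\gtrsim\frac{\omega r^2}{1+r^2}.\tag{14}
$$

Suppose first that the $\Psi$-entry of (11) is active. Evaluate $\Lambda$ and $q$ at $(w,r/H)$. By (7),

$$
(\ln V)'=-\frac{|r|}{H\Lambda}\,\Xi,\qquad
\Xi=\begin{cases}-(\Lambda+r'+qw'),&r>0,\\ H\Lambda-(a/H)'-|q|w',&r\le0.\end{cases}\tag{15}
$$

It is then enough to show that $\Xi\gtrsim\omega|r|$. In the sector $0\le a<\omega$ we put $h=\lambda Z$ and use the identity

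$$
2H\bigl(H-(a/H)'\bigr)=2(h+n\omega^2+c\omega a-a^2)+\frac{ah'}{H^2},\tag{16}
$$

which follows from (5).

Suppose instead that the second entry is active. Then $Y=Z/J^2\ge1$, so $a<\omega$, and (6) gives

$$
(2Y-1)(\ln V)'=a+2\Bigl[\frac{F(2\omega-a)-\omega}{J^2}-Y\Bigl(\theta\omega+\frac{2J'}J\Bigr)\Bigr].\tag{17}
$$

Since $\omega a^2\le\omega^2a$, it is then enough to bound (17) by $-\kappa a$.

### C. Motion away from the origin

Let $y>0$, so that $J=1$ and $w=\omega$. The key inequality is

$$
2f\le3-pn=1+\theta.\tag{18}
$$

For $p=1$ it is an equality. For $1<p\le2$, concavity gives $n=g^{p-1}\le1-(p-1)(1-g)$. Hence
$$
\frac1f=n+\frac{1-n}{1-g}\ge\max\{1,\ n+p-1\}.
$$
This proves (18) for $n\le1/p$. On $[1/p,1]$, the concave function $(n+p-1)(3-pn)$ has endpoint values $2(p+1/p-1)$ and $p(3-p)$. Both are at least $2$, which proves (18) there too.

*1) The case $r>0$ or $r<-2\omega$.* Here $H=1$. By (4), (5) and the table,
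$$
\Lambda+r'+q\omega'=\begin{cases}
(F-\beta)q-(1-n)\,\omega(r+\omega)&\text{in }\mathsf B,\\
(F-\tfrac12)q-\theta\,\omega(r+\omega)&\text{in }\mathsf C.
\end{cases}
$$
Inequality (18) gives $F-\beta\le(1-n)/2-e$ and $F-\frac12\le\theta/2-e$. Using (8), we get $\Xi\ge e|q|\ge e\omega|r|$ in $\mathsf B$. In $\mathsf C$ we get $\Xi\ge\min\{\theta,2e\}\,\omega|r+\omega|$, and $|r+\omega|\ge|r|/2$.

*2) The case $\omega\le a\le2\omega$.* Here $H=1$ and we are in $\mathsf A$. Thus
$$
\Xi=n\omega^2+c\omega a-\tfrac12a^2\ge(\tfrac n2+c-1)\,\omega a=\tfrac12\theta\omega a.
$$

*3) The case $0\le a<\omega$, with the $\Psi$-entry active.* We are again in $\mathsf A$. Since $\lambda'=-pn\omega\lambda$, (6) gives $h'=(\delta-g-h)(2\omega-a)-\lambda\omega$. As $\delta\ge-1$ and $H^2=1+h$,
$$
h'/H^2\ge-(1+g)(2\omega-a)-\lambda\omega.
$$
Now use (16), $a(2\omega-a)\le\omega^2$, $g\le n$ and $\lambda=1-gn$:
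$$
\begin{aligned}
2H\Xi&=2H\bigl(H-(a/H)'\bigr)+a^2\\
&\ge2n\omega^2-ga(2\omega-a)+(2c-2-\lambda)\,\omega a\\
&\ge(2n-g+2c-2-\lambda)\,\omega a\\
&=\bigl[(1-g)(1-n)+(2-p)n\bigr]\omega a\ \gtrsim\ \omega a.
\end{aligned}
$$

*4) The second entry is active.* By (18) and $Y\ge1$, the bracket in (17) is at most $-(1+\theta)a/2$. Hence (17) is at most $-\theta a$.

### D. Motion towards the origin

Let $y<0$ and $\nu=-n\in[|g|,1]$. Then $c\ge2+\nu$ and $J^2=(1+|g|)/(1-\nu|g|)$. We have

$$
(1-\nu)J^2\le1,\qquad 1+F\ge e+F_+,\qquad \frac{2J'}J=(pn-J^{-2})\,\omega.\tag{19}
$$

The first inequality is equivalent to $\nu\ge|g|$. The second follows from $F\ge e-(1-|g|)m^p\ge e-1$. The last identity and (4) give

$$
w'=\frac FJ-bw^2,\qquad b=J-\frac{\nu J}2-\frac1{2J}\ge0,\qquad \frac FJ\le J-\frac eJ.\tag{20}
$$

*1) The case $r>0$.* By (5) and (9),
$$
\Xi=(cJ-\tfrac12)wr+(1+\nu J^2)w^2-\bigl(w'-\tfrac12(1-w^2)\bigr)q.
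$$
Put $b_1=(\frac12-b)_+\le\frac12$. By (8) and (20),
$$
\bigl(w'-\tfrac12(1-w^2)\bigr)q\le(2J-1)w(r+w)+b_1w(r+2w)-eq/J.
$$
The coefficients of $wr$ satisfy $2J-1+b_1\le cJ-\frac12$. Those of $w^2$ satisfy
$$
2J-1+2b_1=\max\{2J-1,\ \nu J+1/J\}\le1+\nu J^2,
$$
because $2J-1\le J^2\le1+\nu J^2$ by (19). Therefore $\Xi\ge eq/J$, and $q\ge\min\{w,1/w\}\,r\gtrsim\omega r$.

*2) The case $a\ge\omega$.* Here $H=1$, and (5) gives $a'\le1+a^2-2Jwa$. Using (20), $|q|\le2wa$ and $J\ge1$,
$$
\begin{aligned}
\Xi&\ge\Lambda-1-a^2+J(2wa-|q|)+e|q|/J\\
&\ge\Lambda-1-|q|-a^2+2wa+e|q|/J.
\end{aligned}
$$
In $\mathsf A$ this is at least $wa$. In $\mathsf B\cup\mathsf C$ it is at least $w^2+e|q|/J$, by (10). Finally, $wa\le|q|$ in $\mathsf B$, and $wa=w^2(2+|q|)$ in $\mathsf C$. Thus $\Xi\gtrsim\omega a$ in all three regions.

*3) The case $0\le a<\omega$, with the $\Psi$-entry active.* Now $h=Z$, and (6) reads $h'=(F-h)(2\omega-a)-\omega(1+p\nu h)$. Since $1+F\ge0$ and $\max\{1,p\nu\}\le1+(p-1)\nu$,
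$$
\frac{h'}{H^2}\ge-(2\omega-a)-\bigl(1+(p-1)\nu\bigr)\omega+\frac{(1+F)\omega}{H^2}.
$$
The right side of (16) is therefore at least
$$
2(1-\nu)\omega^2+(2\nu-1)\omega a-a^2+\frac{(1+F)\omega a}{H^2}\ \ge\ \frac{(e+F_+)\,\omega a}{H^2}.
$$
Put $k=F_+/J\le J$. Then $w'\le k$ and $F_+J\ge k^3$. In all three regions, (8) and (10) give $\omega a/H\ge J|q|/2$ and $\Lambda-1\ge|q|$. Substitution in (15) yields
$$
\Xi\ge|q|\Bigl(H+\frac{k^3}{4H^2}-k\Bigr)+\frac{e\,\omega a}{2H^3}.
$$
The parenthesis is nonnegative. This is clear for $k\le H$, and otherwise $k-H\le k^2/(4H)\le k^3/(4H^2)$.

*4) The second entry is active.* By (19), $\theta\omega+2J'/J=(2-J^{-2})\omega$. Since $F\le J^2$ and $Y\ge1$, the bracket in (17) is at most $-a$. Hence (17) is at most $-a$.

This proves (14) in all cases, and with it Proposition 1. ∎

### E. Convergence for $1\le p\le2$

The dissipation in (13) vanishes at rest. Integrating it along paths between two solutions nevertheless gives a uniform rate.

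**Theorem 1.** *Let $1\le p\le2$, $\mu>0$ and $D<\gamma$. Then (1) is uniformly convergent and incrementally non-overshooting for the bound $D$. For every compact $\mathcal K\subset\mathbb R^2$ there is $C=C(\mathcal K,p,\gamma,\mu,D)$ such that any two solutions starting in $\mathcal K$ at time $t_0$, with the same $d$, $\|d\|_\infty\le D$, satisfy*

$$
\|\Delta x(t)\|\le\frac{C\,\|\Delta x(t_0)\|}{1+(t-t_0)\|\Delta x(t_0)\|},\qquad t\ge t_0.\tag{21}
$$

*Proof.* We work with (3). By Lemma 1, both solutions stay in a fixed compact set. Let $W(t)$ be the infimum of $\int_0^1V^2\,d\sigma$ over Lipschitz paths $\sigma\mapsto(y,v)$ joining the two states at time $t$, where $(\xi,\zeta)=\partial_\sigma(y,v)$.

By (12), this integral dominates the squared Euclidean length of the path in the coordinates $(y,\operatorname{arsinh}v)$. A straight segment gives an upper bound. Hence $W$ is comparable to $\|\Delta z\|^2$, and all paths of cost at most $W+1$ lie in a fixed compact set. By Lemma 1, so do their forward images under the flow.

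On every path joining the two states, the Cauchy–Schwarz inequality gives
$$
\int_0^1|v|\zeta^2\,d\sigma\ge\Bigl(\tfrac23\,\Delta\bigl(|v|^{1/2}v\bigr)\Bigr)^2\ge\tfrac29|\Delta v|^3.
$$
Transport nearly minimizing paths by the flow and apply Proposition 1. This yields

$$
W(t_1)-W(t_2)\gtrsim\int_{t_1}^{t_2}|\Delta v|^3\,dt,\qquad t_0\le t_1\le t_2.\tag{22}
$$

In particular, $W$ does not increase. We always have $W\ge|\Delta y|^2$. If both solutions start from rest, the segment in $\{v=0\}$ shows that $W(t_0)\le|\Delta y(t_0)|^2$. This proves (2).

For the rate, choose $k_0>0$ with $dg/dy\ge2k_0$ on an interval containing both outputs. Since $y$ and $\dot v$ are uniformly bounded, there are $T,\tau>0$ such that every time window of length $T$ contains an interval $I$ of length $\tau$ on which the first solution has $v^2\le k_0$. The function $1/m$ is $1$-Lipschitz. Hence on $I$
$$
\frac{d}{dt}\Delta y=\Delta v,\qquad
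\frac{d}{dt}\Delta v=-K_1(t)\Delta y-K_2(t)\Delta v,
$$
with $K_1\ge k_0$ and with $K_1,K_2$ uniformly bounded.

We claim that $\int_I|\Delta v|^3dt\gtrsim\max_I\|\Delta z\|^3$. Otherwise, normalize the maximum to $1$ and apply the Arzelà–Ascoli theorem. We obtain a sequence with $\Delta v\to0$ and $\Delta y\to\pm1$ uniformly. Integrating the second equation over $I$ then contradicts $K_1\ge k_0$.

By Gronwall's inequality, the values of $\|\Delta z\|$ within one window are comparable. Thus (22) gives
$$
W(t+T)\le W(t)-\kappa W(t)^{3/2}.
$$
For distinct solutions, $W^{-1/2}$ therefore grows by at least $\kappa/2$ per window. This proves (21).

Finally, the solutions with $z(-j)=0$, $j=1,2,\dots$, are uniformly bounded on $[-j,\infty)$ by Lemma 1. A subsequence converges locally uniformly to a solution bounded on $\mathbb R$. By (21), this solution is uniformly globally asymptotically stable. ∎

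**Remark 1.** Both the rate and the gain condition are optimal. For $\delta=0$, the energy $\mathcal E=v^2/2+\int_0^yg\le\|z\|^2/2$ satisfies $\dot{\mathcal E}\ge-(2\mathcal E)^{3/2}$. So no nonzero solution approaches the origin faster than order $1/t$. For $\delta\equiv1$, the function $\mathcal E-y$ has derivative $-|v|^3/m$ and there is no equilibrium. By LaSalle's principle, no solution is then bounded.

### F. Loss of convergence for $p>2$

For $p>2$, a disturbance can amplify a variation and then return the state to its starting point, while keeping almost all of the amplification.

**Lemma 2.** *Let $2<p\le\infty$. There are $T>0$, a disturbance on $[0,T]$ with $\|\delta\|_\infty<1$, and a rest state $(y_0,0)$ with the following property. The time-$T$ map of (3) fixes $(y_0,0)$ and is differentiable there, and $(1,0)$ is an eigenvector of its derivative with eigenvalue greater than $1$.*

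*Proof.* Where $dg/dy>0$, the input $\delta=g(y)$ holds the state at rest while $(\xi,\eta)$ rotates uniformly. (For $p=\infty$ and $|y|<1$, take $\eta=\zeta$.) Such waiting turns a variation into any desired direction without changing $E=\xi^2+\eta^2$. It is thus enough to find a closed rest-to-rest motion that increases $E$ for some variation.

*Finite $p$: amplification.* Since $p>2$, we have $\beta_\infty:=(3-p)/2<1/p$. Choose $\omega_*>1$ with $\beta_\infty\omega_*^2<1/p$. Let $\omega(s)$ rise linearly from $0$ to $\omega_*$, stay there for a time $S$, and fall linearly to $0$. Take the ramps slow enough that
$$
\operatorname{ess\,sup}\,(\omega'+\beta_\infty\omega^2)<1/p.
$$
With $n=1$, the $(\xi,\eta)$-system in (4) has a positive eigenvalue on the plateau, because $1-\omega_*^2<0$. The ramps contribute fixed invertible matrices. We can therefore fix $S$ so that the whole transition matrix has norm greater than $2$.

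Realize this profile in (3) by
$$
y'=m\omega,\qquad y(0)=y_0,\qquad \delta=g+m^{-p}(\omega'+\beta\omega^2).
$$
As $y_0\to\infty$, we have $n\to1$ and $\beta\to\beta_\infty$ uniformly. Also $f=(1-g)/(1-g^p)\ge1/p$. So for a large fixed $y_0$, we have $\|\delta\|_\infty<1$ and the true transition matrix still has norm greater than $2$. The motion ends at a rest state $(y_1,0)$.

*Finite $p$: return.* Go back from $y_1$ to $y_0$ in $N$ equal steps. Each step is a rescaled copy of one smooth rest-to-rest profile and lasts $N^{-1/3}$. Then $v=O(N^{-2/3})$ and $\dot v=O(N^{-1/3})$. The required input is $\delta=g(y)+o(1)$, which is admissible for large $N$.

Before each step, wait until the amplified variation has $\eta=0$. During the step, $\eta=O(N^{-1/3}\sqrt E)$. By (4) and its mirror image,
$$
\dot E=O\bigl(|v|\eta^2+v^2|\xi\eta|\bigr)=O(N^{-4/3}E).
$$
The total change of $\ln E$ over all steps is $O(N^{-2/3})$. For large $N$, the closed motion therefore increases $E$.

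*The case $p=\infty$.* Take $y(t)=1+\epsilon\bigl(\cos\frac{8t}9-\frac12\bigr)$. It solves (3) with
$$
\delta=1+\epsilon\Bigl(\min\bigl\{\cos\tfrac{8t}9-\tfrac12,\,0\bigr\}-\tfrac{64}{81}\cos\tfrac{8t}9\Bigr)+O(\epsilon^2)
\le1-\tfrac{32}{81}\epsilon+O(\epsilon^2).
$$
In each period it crosses $y=1$ twice, and it spends time $3\pi/2$ below this level and $3\pi/4$ above it. As $\epsilon\to0$, the variational equation tends to $\ddot\xi+\xi=0$ below and to $\ddot\xi=0$ above. Up to conjugacy, the monodromy matrix tends to
$$
\begin{pmatrix}1&3\pi/4\\0&1\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix},
$$
which has determinant $1$ and trace $3\pi/4>2$. For small $\epsilon>0$, there is thus an eigenvalue greater than $1$. Start the period at the rest state $y_0=1-3\epsilon/2$. ∎

**Theorem 2.** *For each $2<p\le\infty$ there is $\rho_p<1$ with the following property. For all $\gamma,\mu>0$, there is a periodic trigonometric polynomial $d$ with $\|d\|_\infty\le\rho_p\gamma$ under which (1) has two distinct periodic solutions, and under which (2) fails for some pair of solutions released from rest.*

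*Proof.* We count fixed point indices, as in Levinson's theory of dissipative systems [12]. Extend the disturbance of Lemma 2 periodically, and put $\rho_p=\|\delta\|_\infty$. Let $P$ be the time-$T$ map and $M$ its derivative at $(y_0,0)$. The eigenvector $(1,0)$ shows that (2) fails strictly at time $T$ for two nearby rest states.

By Liouville's formula, $\det M=\exp\bigl(-\int_0^T2|v|/m\,dt\bigr)\in(0,1)$. The second eigenvalue therefore lies in $(0,1)$. So $\mathrm{id}-P$ has degree $-1$ on a small disc around $(y_0,0)$.

Along the homotopy $\sigma\delta$, $0\le\sigma\le1$, all fixed points lie inside one large disc, by Lemma 1. For $\sigma=0$ we have $\dot{\mathcal E}=-|v|^3/m$. The origin is then the only fixed point, and the convex sublevel sets of $\mathcal E$ are mapped into themselves. Hence the degree on the large disc is $1$.

The Fejér means of $\delta$ are bounded by $\rho_p$ and converge to $\delta$ in $L^1(0,T)$. Their time-$T$ maps converge to $P$ uniformly on compact sets. A mean of high order therefore preserves both degrees and the failure of (2). Its time-$T$ map has one fixed point inside the small disc and another outside. Undoing the scaling completes the proof. ∎

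## IV. Comparison of the two schemes

Theorems 1 and 2 separate the additive scheme of [2] from the max scheme. The disturbances built in Lemma 2 come close to $\gamma$. With a sufficient gain reserve, the max scheme is convergent as well.

**Proposition 2.** *Let $p=\infty$ and $D/\gamma<\coth2-\frac12\approx0.537$. Then (1) is uniformly convergent and satisfies (21).*

*Proof.* We first show that every solution of (3) bounded on $\mathbb R$ has $R:=\sup|y|<1$. Suppose that $R\ge1$. By symmetry, assume $\sup y=R$.

There are times with $v>0$ and $y$ arbitrarily close to $R$. Otherwise $y$ would be monotone and close to $R$ on a left half-line. Then $v\to0$ as $t\to-\infty$, while $\dot v$ stays below a negative constant, which is impossible.

Each arc with $v>0$ starts from rest, possibly at $t=-\infty$, at some $y_0\ge-R$ with $g(y_0)\le\rho$. Put $\varphi(y)=\exp\int_0^y2/m$. Along the arc, $d(\varphi v^2/2)/dy\le\varphi\,(\rho-g)$. It follows that
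$$
\Theta(R):=\int_{-R}^R\varphi\,(\rho-g)\,dy\ge0.
$$
However, $\Theta(1)=(\rho+\frac12)\sinh2-\cosh2<0$. Moreover, $\Theta$ decreases for $R\ge1$, because $\varphi(R)/\varphi(-R)\ge\exp4>(1+\rho)/(1-\rho)$. This is a contradiction.

Consequently, solutions from a compact set stay in $|y|<1$ after a uniform time. If they did not, Lemma 1, time shifts and weak-$*$ compactness of the disturbances would produce a solution bounded on $\mathbb R$ with $|y(0)|\ge1$.

Inside this strip, $\frac d{dt}\|\Delta z\|^2=-2\,\Delta v\,\Delta(|v|v)\le-|\Delta v|^3$. This is (22) with $W=\|\Delta z\|^2$, and the rate and existence arguments of Theorem 1 apply. Gronwall's inequality covers the time before entry. ∎

The tuning in [2] implies $\gamma>2D$, so it is covered by Proposition 2. The two schemes compare as follows.

| Disturbance bound | Additive scheme | Max scheme |
|---|---|---|
| $D/\gamma<\coth2-\frac12$ | uniformly convergent | uniformly convergent |
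| $\rho_\infty\le D/\gamma<1$ | uniformly convergent | two periodic responses for some $d$ |

By the scaling in (3), decreasing $\mu$ changes none of these entries. It only shrinks the responses and speeds them up.

## V. Conclusions

For $1\le p\le\infty$, three statements about (1) are equivalent: it is uniformly convergent for every $D<\gamma$; it is incrementally non-overshooting for every $D<\gamma$; and $p\le2$. The additive and square-root regularizations thus have a unique, globally attracting response to every disturbance bounded strictly below the gain. The max regularization needs a gain reserve for this, and a factor of two suffices. The exact ratio $D/\gamma$ at which convergence is lost for a given $p>2$ is not determined here.
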